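\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\Alg}{\texttt{Alg}}
\newcommand{\Opt}{\texttt{Opt}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\UU}{\mathbb{U}}
\newcommand{\eps}{\epsilon}

\begin{document}

\title{On the Memory of Randomized $k$-server Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study $k$-server algorithms whose memory and time per request are bounded
by a function of $k$ alone, in a unit-cost model of real arithmetic.
We show that if every metric space admits a $c$-competitive randomized
algorithm against an oblivious adversary, then some randomized algorithm of
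this restricted kind is strictly $O(c\log k)$-competitive on all metric spaces.
With the recent bound $c=O(\log^2 k)$ of \cite{OAI26a}, the ratio is
$O(\log^3 k)$.
Previously published ratios for such algorithms are polynomial in $k$ or
larger, and $\Omega(\log^2 k)$ is necessary even with unlimited resources.
The algorithm stores only $\mathrm{poly}(k)$ points of the space.
Its other resource bounds are very large functions of $k$, and its program
contains a finite table that we only prove to exist.
\end{abstract}

\section{Introduction}

A randomized online algorithm \Alg{} is \emph{$c$-competitive} if
$\mathbb{E}[\Alg(\rho)]\le c\cdot\Opt(\rho)+\beta$ for every request sequence
$\rho$ fixed in advance, with $\beta$ independent of $\rho$.
It is \emph{strictly} $c$-competitive if one can take $\beta=0$.
These definitions let the algorithm remember and reexamine its whole history.
We call a $k$-server algorithm \emph{fast} (cf.\ \cite{CL91,LO06}) if its
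memory and its time per request are bounded by a function of $k$, whatever the
metric space and the number of requests.

Without this restriction, the $k$-server problem \cite{MMS90} is now well
understood.
The Work Function Algorithm is $(2k-1)$-competitive \cite{KP95}, and was
recently shown to be $k$-competitive \cite{CKZ26}.
A recent preprint gives a randomized ratio of $O(\log^2k)$ on every metric space
\cite{OAI26a}, matching the worst-case lower bound of \cite{BCR23}.
These algorithms are not fast.
Confining the Work Function Algorithm to a window of recent requests destroys
its competitiveness \cite{RM08}.
Restarting it gives constant time per request when the distances are bounded
from above and below \cite{Col12}.
The efficient polylogarithmic algorithms of \cite{CC26,OAI26b} are for finite
spaces, and their running times grow with the space.
The best published ratio we know of for a fast algorithm on general metric
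spaces is $2k^4$, proved by Huang \cite{Hua26} for the memoryless Harmonic
algorithm.

In this paper we show that being fast costs at most a logarithmic factor: from
a ratio of $c$ on all metric spaces we obtain a fast algorithm that is strictly
$O(c\log k)$-competitive.
By \cite{OAI26a}, there is therefore a fast, strictly $O(\log^3k)$-competitive
algorithm.

Our starting point is the work of Emek, Fraigniaud, Korman and Ros\'en
\cite{EFKR09}.
They remove the additive constant of the Work Function Algorithm by means of an
\emph{anchor}, a request sequence after which the algorithm behaves as if it
had no past.
One of their motivations is that a strictly competitive algorithm can be
applied repeatedly as a subroutine.
Restarts alone do not bound the memory, however.
A restart is affordable only once the cost is comparable to the distances
between the servers, and any number of requests, at any number of smaller
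scales, may arrive before then.
We show how to forget at all scales at once.
We first confine the offline servers to $\mathrm{poly}(k)$ remembered points,
which is where the factor $\log k$ is lost.
We then turn the problem into a game with a bounded number of real coordinates,
and show that this game can be played almost optimally in bounded time per
turn.
The anchor argument, applied to the value of the game, makes the guarantee
strict.

\section{Preliminaries}

Let $k\ge2$, and let $d$ be the metric.
The initial configuration $A_0$ consists of $k$ distinct points and is shared
by the online and offline algorithms.
We write \Opt{} for the optimal cost of serving the request sequence from
$A_0$.
An algorithm is \emph{lazy} if it moves only when the request is not covered,
and then moves one server to the request.
Postponing moves makes any algorithm lazy at no extra cost.
The notation $O_k(\cdot)$ hides factors that depend on $k$.

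An algorithm has registers for points and registers for real numbers.
A point can only be copied or passed to a distance query.
Numbers can be added, subtracted, multiplied, divided, compared, and rounded
down to a power of a fixed integer.
Each operation takes unit time.
The program may depend on $k$, but not on the metric space, and contains
finitely many rational constants.

We use two known facts.
First, the Work Function Algorithm is strictly $(4k-2)$-competitive
\cite{EFKR09}.
Second, there is a metric space $\UU$, the Urysohn space \cite{Ury27}, in which
every one-point metric extension of a finite subset is realized by a point of
$\UU$.

A \emph{marker} is a token that sits at a point of the space.
Markers are moved after a request arrives and before it is served.
A server is \emph{tethered} if it is always attached to a marker, and never to
one that is being moved.
It may switch markers, paying the distance between them.
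Given $N$ markers, a \emph{placement} $X\in[N]^k$ attaches each server to a
marker, and $D(X,Y)=\sum_i d(X_i,Y_i)$.

\section{Fast and strictly competitive algorithms}

Our main result is the following.

\begin{theorem}\label{thm:main}
Suppose that every metric space admits a $c$-competitive randomized $k$-server
algorithm, where $c=c(k)\ge1$.
Then there is a fast randomized algorithm that is strictly
$O(c\log k)$-competitive on every metric space, from every initial
configuration of $k$ distinct points.
It stores $\mathrm{poly}(k)$ points.
\end{theorem}

\subsection{Remembering few points}\label{sec:markers}

Let $\eps$ be the largest power of two below $1/(Ck^2)$, where $C\ge 8$ is a
sufficiently large absolute constant.
Fix a lazy deterministic \emph{reference} algorithm.
We measure \emph{time} by the cost it has paid.
Let $T$ be the set of times that occur, and let $\Lambda=\max T$.
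A \emph{tick} is the interval between two consecutive times of $T$.
The positions $\gamma_1(t),\dots,\gamma_k(t)$ of the reference servers form $k$
\emph{curves}, with $\sum_i d(\gamma_i(s),\gamma_i(t))\le|t-s|$.
Each request is $\gamma_i(t)$ for the time $t$ at which it is served and some
$i$, which we fix.

For every curve $\gamma$ and every \emph{speed} $v\in\{1,\frac12,\dots,\eps\}$,
we build online a tree of time intervals of two types, \emph{lulls} and
\emph{flights}.
The children of an interval follow one another and partition it; the last child
is cut off when its parent ends.
The root $[0,\Lambda]$ is a lull of depth $0$.
Let $h=\eps^{-3}$.
\begin{itemize}
\item The children of a lull of depth less than $2h$ are flights.
A flight that starts at $a$ ends at the first $t>a$ in $T$ with
$d(\gamma(a),\gamma(t))\le v(t-a)$.
\item The children of a flight that starts at $a$ are lulls.
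Put $\phi(t)=d(\gamma(a),\gamma(t))$.
A child that starts at $a'$ ends at the first $t>a'$ in $T$ with
$\phi(t)-\phi(a')\ge\frac v2(t-a')$.
\item The children of a lull of depth $2h$ are its ticks, and they are leaves.
All of them but the last are called \emph{bad}.
\end{itemize}
Within a flight, $\phi(t)-vt/2$ attains its running maximum at the start of
each child.
Hence, if $s_1\le s_2$ are times in a flight and $s_2$ lies in a child of
length at most $\theta$, then
\begin{equation}\label{eq:flight}
d(\gamma(s_1),\gamma(s_2))\ \ge\ \tfrac v2(s_2-s_1)-2\theta .
\end{equation}
There are at most $\eps^{-2}$ trees, so the non-root intervals have total
length at most $n_0\Lambda$, where $n_0=\eps^{-2}(2h+1)$.
The next proposition is an upcrossing inequality.

\begin{proposition}\label{prop:bad}
The bad ticks of all trees have total length at most $\eps^2\Lambda$.
\end{proposition}
\begin{proof}
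Let $M$ be the length of a flight without its last tick, and let $M'$ be the
sum of the same quantity over its children.
Before the last tick of the flight, $\phi$ rises by at least $vM$.
Over a child without its last tick, $\phi$ rises at an average rate of at most
$v/2$, and elsewhere at a rate of at most $1$.
Thus $vM\le\frac v2M'+(M-M')$, which gives $M'\le(1-\frac v2)M$.
Passing from a lull to its children does not increase the quantity.
So the bad ticks of one tree have length at most
$(1-\eps/2)^h\Lambda\le\eps^4\Lambda$.
\end{proof}

An interval is \emph{retained} while it is in progress.
After $I=[a,b]$ ends, it is retained until the end of
$I^+=[a,\,b+32|I|/\eps]$, with one exception.
Whenever more than $M_0=3n_0(1+32/\eps)/\eps$ ended intervals are retained, the
shortest of them is \emph{discarded}.

Let $K=n_0/\eps^2$.
We store the initial and current points of every curve.
For each retained interval we also store the points of its curve at the
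following times: the start of its latest nonempty child, its end if it has
ended, and, unless it is a root, its \emph{grid}.
The grid of an interval with start $a$ and current length $\ell$ consists of
the first time of $T$ in each cell $[a+jg,a+(j+1)g)$, where $g$ is the largest
power of two not exceeding $\eps\ell/(2K)$.

Every stored point is either current or was stored at the previous time, and
only $\mathrm{poly}(k)$ points are stored at once.
We hold them with $N=\mathrm{poly}(k)$ markers.
Markers $1,\dots,k$ stay at $A_0$, and each curve has a pool of other markers.
When a reference server moves to a request, an unused marker of its pool moves
there too.
Markers only advance along their curves, so they travel at most $N\Lambda$ in
total.
All this bookkeeping is fast.

Now consider one server of an arbitrary lazy solution, and let $\ell$ be the
distance it travels.
We define online a tethered \emph{shadow} that serves the same requests.
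A \emph{gap} runs from a visit of the server to a request $\gamma(s)$ until the
time $s'$ of its next visit, or until $s'=\Lambda$ if there is none.
Before the first visit, and in gaps with $s=0$, the shadow stays on $A_0$.
Any other gap is divided into \emph{ranges} $(s,u)$, one for each power of two
$u$ for which the set $\{t\in T: t\le s',\ u/2<t-s\le u\}$ is nonempty.

At the first time of a range, consider the non-root intervals of $\gamma$ that
contain the tick ending at $s$.
Call such an interval \emph{short} if its current length is at most
$\eps u/32$, in which case it has ended.
Call it \emph{long} if its current length is at least $Ku$.
Throughout the range the shadow follows the first rule that applies.
\begin{enumerate}
\item If one of these intervals is neither short nor long, sit at the grid
point of its cell that contains $s$.
\item If the tick itself is long, sit at its end $\gamma(s)$.
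\item For each speed $v$, let $E_v$ be the deepest long interval in the tree
of $v$, or the root if there is none.
Take the least $v$ for which $E_v$ is a lull, and sit at the start of the
latest nonempty child of $E_v$.
(Flights of speed $1$ are single ticks, so $v=1$ qualifies.)
\end{enumerate}
If the interval $I$ in use is not a root, then it is not short, so
$[s,s+u]\subseteq I^+$.
The required point is therefore stored unless $I$ has been discarded.
In that case the shadow sits at the current point of $\gamma$ instead.

The \emph{cost} of a range is the length of the closed walk from $\gamma(s)$
through the positions of the shadow in that range.
It is always $O(u)$.
The shadow travels at most $\ell$ plus the costs of all ranges.
Since gaps do not overlap, every set of times $Z$ satisfies
\begin{equation}\label{eq:ranges}
\sum_{(s,u)\,:\,[s,s+u/2]\subseteq Z}u\ \le\ 4|Z| ,
\end{equation}
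where $|Z|$ is Lebesgue measure.

Call a range \emph{$v$-certified} if its cost is at most $8vu$ and the tree of
$\gamma$ and $v$ has a flight $E$ with three properties: $|E|\ge u$; the tick
ending at $s$ lies in a child of $E$ of length at most $\eps u/32$; and the
server visited $\gamma$ at a time $s_0\in E$ with $s_0\le s-u/\eps$.
By (\ref{eq:flight}), between its visits at $s_0$ and $s$ the server then
travels at least
\begin{equation}\label{eq:certificate}
\tfrac v4\,(s+u/2-s_0)\ \ge\ vu/(4\eps) .
\end{equation}

\begin{lemma}\label{lem:ranges}
The ranges that are not certified for any speed have total cost
$O(\eps\Lambda)$.
\end{lemma}
\begin{proof}
Suppose that $I$ is discarded.
Then $I^+$ meets $J^+$ for at least $M_0$ intervals $J$ with $|J|\ge|I|$, so it
lies in the concentric threefold enlargements of all these $J^+$.
The union of the sets $I^+$ over discarded $I$ thus has measure at most
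$3(1+32/\eps)n_0\Lambda/M_0=\eps\Lambda$.
By (\ref{eq:ranges}), the ranges that use a discarded interval cost
$O(\eps\Lambda)$.
Every other range under rule 1 or 2 costs $O(\eps u)$, for a total of
$O(\eps\Lambda)$.

By Proposition~\ref{prop:bad}, the ranges whose gap contains bad ticks of total
length more than $\eps u$ satisfy $\sum u\le2\eps\Lambda$.
Consider any remaining range, and let $v'$ be the speed chosen by rule 3.
The shadow starts from a short child of $E_{v'}$ and advances over children
other than the last.
Each of these is a bad tick, or a flight whose endpoints are at distance at
most $v'$ times its length.
If $v'=\eps$, the cost is $O(\eps u)$.
Otherwise it is at most $4v'u=8vu$, where $v=v'/2$, and $E=E_v$ is a long
flight in which the tick ending at $s$ lies in a short child.

Let $s_0$ be the first time in $E$ at which the server visits $\gamma$.
If the range is not certified, then $s-s_0<u/\eps$, and so
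$[s,s+u/2]\subseteq[s_0,s_0+2|E|/(K\eps)]$.
Over all $E$, these sets have measure at most
$2n_0\Lambda/(K\eps)=2\eps\Lambda$.
The claim follows from (\ref{eq:ranges}).
\end{proof}

\begin{corollary}\label{cor:shadow}
The shadow travels $O(\ell\log(1/\eps)+\eps\Lambda)$.
\end{corollary}
\begin{proof}
We use the covering argument of the Hardy--Littlewood maximal inequality.
Fix $v$, and let $Z$ be the union of the intervals $[s_0,s+u/2]$ over the
$v$-certified ranges.
A minimal subcover splits into two families of disjoint intervals, so
$|Z|\le8\ell/v$ by (\ref{eq:certificate}).
By (\ref{eq:ranges}), these ranges cost $O(\ell)$.
Now sum over the speeds.
\end{proof}

\subsection{Replacing randomness by a team}

Corollary~\ref{cor:shadow} will be applied to the offline servers.
For an online algorithm the logarithm can be avoided, because we know where its
servers are likely to be.
The constructions of this subsection are used only in the analysis and need not
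be fast.

\begin{lemma}\label{lem:tether}
Suppose that a metric space admits a $c$-competitive randomized algorithm.
Then $O_k(1)$ markers can be moved deterministically and online, a total
distance of $O_k(\Opt)$, so that some $O(c)$-competitive randomized algorithm
is tethered to them.
\end{lemma}
\begin{proof}
Make the given algorithm lazy, and take the Work Function Algorithm as the
reference, so that $\Lambda\le4k\,\Opt$.
We add markers to those of Section~\ref{sec:markers}.
A \emph{bin} consists of a curve $\gamma$, a power of two $u$, and an interval
$J=[a,a+\eps u)$ that meets $T$, where $a$ is a multiple of $\eps u$.
Its \emph{weight} when time $t$ is reached is the expected number of servers
whose current gap began on $\gamma$ during $J$.
The bin is \emph{marked} at $t$ if $u/2<t-a\le2u$ and its weight is at least
$1/M$, where $M=M(k)$ is fixed below.
We then keep a marker at $\gamma(\min(J\cap T))$.

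A gap contributes to at most three bins with $u/2<t-a\le2u$, so at most $3kM$
bins are marked at once.
A pool of $6kM$ markers per curve suffices.
The weight of a bin cannot increase after $J$, so a bin receives a marker at
most once.
If it does, then in expectation at least $1/M$ gaps longer than $u/4$ begin in
it.
Hence $\sum u\le8kM\Lambda$ over these bins.
Placing a marker moves it backward along its curve by at most $2u$ units of
time.
Thus the markers travel $O_k(\Lambda)$ in total.

In a range $(s,u)$, a shadow now uses the marker of the bin of scale $u$ in
which its gap began, as long as this bin is marked.
Otherwise it follows the old rules, and we call the range \emph{unmarked}.
The new markers add $O(\eps u)$ to the cost of a range.
By Lemma~\ref{lem:ranges}, it remains to bound the old costs of the unmarked
certified ranges.
In the last gap of a server, these sum to $O(\eps\ell)$ for each speed by
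(\ref{eq:certificate}), and hence to $O(\ell)$.

For any other gap, let $U$ be the power of two with $U/2<s'-s\le U$.
Its ranges with $u\le\eps U$ cost $O(\eps U)$, so consider only $u>\eps U$.
Call a time $t$ \emph{$U$-critical} if
\begin{itemize}
\item[(a)] a non-root interval longer than $\eps U/32$ has an endpoint in
$[t-U,t]$; or
\item[(b)] at time $t$, the distance between some two curves lies in
$[\eps U/16,2U]$.
\end{itemize}
Suppose that $s'$ is not $U$-critical, and that $(s,u)$ is $v$-certified by a
flight $E$.
The child of $E$ that contains the tick ending at $s$ ends before $s'$.
Since (a) fails, $s'$ lies in $E$, in a child of length at most $\eps U/32$.
So $d(\gamma(s),\gamma(s'))\ge vU/8$ by (\ref{eq:flight}).
Since (b) fails, the request visited at $s'$ is within $\eps U/16$ of
$\gamma(s')$ or more than $2U$ away from it.
In both cases the server moves at least $vU/16$ to reach it.
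The range therefore costs $O(u/U)$ times this move, and all such ranges
together cost $O(\ell)$.

Call a window $[jU,(j+1)U)$ with $U\le2\Lambda$ \emph{critical} if it contains
a $U$-critical time.
We claim that the critical windows of all scales have total length
$O_k(\Lambda)$.
An interval $I$ accounts through (a) for at most four windows of each scale
$U<32|I|/\eps$, which gives $O(n_0\Lambda/\eps)$ in total.
For (b), extend the distance between two curves to a $1$-Lipschitz function on
$[0,2\Lambda]$.
It lies in $[\eps U/32,3U]$ throughout $[t,t+\eps U/32]$, and at any moment
this holds for only $O(\log(1/\eps))$ scales $U$.
The claim follows.

The gaps of scale $U$ that end in a given window use $O(k/\eps^2)$ bins with
$u>\eps U$.
In expectation, fewer than $1/M$ gaps find a given bin unmarked during their
range, and each such range costs $O(U)$.
So the critical windows contribute $O_k(\Lambda)/M$, with a constant
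independent of $M$.
For large $M$ this is at most $\eps\Lambda$.
The expected cost of the shadows is thus at most a constant times that of the
given algorithm, plus $O(k\eps\Lambda)=O(\Opt)$.
\end{proof}

The next step adapts the transportation potential that Cosson and Massouli\'e
\cite{CM24} use for metrical task systems.

\begin{lemma}\label{lem:team}
Under the same assumption, there is a \emph{team} of $m=m(k)$ lazy
deterministic online algorithms whose average cost is at most
$c'\,\Opt+\beta$, where $c'=O(c)$ and $\beta$ does not depend on the requests.
\end{lemma}
\begin{proof}
Let $n$ be the number of placements on the markers of Lemma~\ref{lem:tether},
and let $y$ be the distribution of the placement of the tethered algorithm.
Take $\eta\le1/(2n)$, and let $m\ge n/\eta$ be a power of two.
Let $x(X)$ be the fraction of the team in placement $X$.
Let $\Phi$ be the least $D$-cost of a transportation plan that takes at most
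$y(X)$ from each $X$ and delivers exactly $x(X)/2+\eta$ to each $X$.

After each request, repeat the following while some member is in a placement
$X$ with $y(X)=0$.
An optimal plan brings at least $\eta/n\ge1/(2m)$ to $X$ from some $Y$.
Move the member to $Y$.
Leaving mass $1/(2m)$ at $Y$ shows that $\Phi$ drops by at least
$D(X,Y)/(2m)$.
In the end every member is in the support of $y$, and so covers the request.
The average cost is at most twice the total drop of $\Phi$.

A change of $y$ raises $\Phi$ by at most the expected cost of the tethered
algorithm.
When a marker moves a distance $\ell$, neither $x$ nor $y$ uses it, so $\Phi$
rises by at most $n\eta k\ell$.
For $\eta=\eta(k)$ small enough, these rises total at most \Opt.
Finally, make the members lazy.
\end{proof}

\subsection{A game of bounded dimension}

Fix $m$ and an integer $c'=O(c)$ by applying Lemma~\ref{lem:team} to $\UU$.
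The game has $N+mk$ \emph{slots}: the $N$ markers of
Section~\ref{sec:markers}, and $k$ servers for each of $m$ members.
A \emph{state} is a vector $x=(d,w)$, where $d$ is a pseudometric on the slots
and $w$ is a real function on the placements.
Let $\cX$ be the set of states, and let $\|\cdot\|$ be the maximum norm.
The adversary has two kinds of turns.
\begin{itemize}
\item A \emph{drift} of marker $j$ by $\ell\ge0$ changes the distances from $j$
by at most $\ell$ each, keeping $d$ a pseudometric.
It adds $\ell\cdot|\{i:X_i=j\}|$ to each $w(X)$, and costs the player nothing.
\item A \emph{call} at marker $j$ replaces $w(X)$ by the minimum of
$w(Y)+D(Y,Z)+D(Z,X)$ over all placements $Y$ and all $Z$ that use $j$.
The player's \emph{response} moves one server of each member to $j$.
Its cost is the average of the $m$ distances.
\end{itemize}
Any play can be realized by moving points in $\UU$.
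Indeed, after a drift from $d$ to $d'$, the new position of $j$ can be put at
distance $\max_p|d'(j,p)-d(j,p)|\le\ell$ from the old one without violating a
triangle inequality.
Define
\[
V(x)=\inf_{\text{strategies}}\ \sup_{\text{finite plays from }x}\
\bigl(\text{total cost}-c'\min_X w_{\mathrm{final}}(X)\bigr).
\]
Let $X_0=(1,\dots,k)$.
A state is \emph{initial} if markers $1,\dots,k$ are at distinct points, every
member has one server on each of them, and $w=D(X_0,\cdot)$.

\begin{lemma}\label{lem:value}
The function $V$ has the following properties.
\begin{itemize}
\item[(i)] It is finite and Lipschitz on $\cX$.
\item[(ii)] No drift increases $V$, and every call has a response that
decreases $V$ by at least its cost.
\item[(iii)] If $x=(d,w)$ is reached from an initial state $x_0$ without drifts
of markers $1,\dots,k$, then $V(x_0)-V(x)\le c'\,w(X_0)$.
\end{itemize}
\end{lemma}
\begin{proof}
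The empty play gives $V(x)\ge-c'\min w$.
From the zero state, the player can realize the play in $\UU$ and follow the
team; starting at a single point only changes $\beta$.
Since $\min w$ is at least the optimal cost of the resulting requests, $V(0)$
is finite.

Suppose that $\|x-x'\|=\zeta$, where $x'=(d',w')$.
Realize both states in $\UU$ with corresponding slots at most $\zeta$ apart.
In the game from $x$, drift every marker by $\zeta$ to its position in $x'$.
Now $w\le w'+(k+1)\zeta$.
Every play from $x'$, realized in $\UU$, continues this play from $x$ and
preserves the inequality.
Copying the responses of a strategy for $x$ costs at most $k\zeta$ more.
Hence $V(x')\le V(x)+(k+c'(k+1))\zeta$, which proves (i).
Part (ii) follows from the definition, as a call has finitely many responses.

For (iii) we append the anchor of \cite{EFKR09}.
Drift the markers back to their positions in $x_0$, and then call
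$1,\dots,k$ cyclically, with responses as in (ii).
Neither $V$ nor $w(X_0)$ increases.
Since $V\ge-c'w(X_0)$ throughout, the total cost is bounded.
Apart from the first move of each server, nonzero moves have cost bounded away
from zero, so some cycle costs nothing.
After this cycle the pseudometric is that of $x_0$, up to renaming the servers
of each member.
The second component of the state is at most $w(X_0)+D(X_0,\cdot)$.
Lowering this component cannot decrease $V$, and adding a constant $a$ to it
subtracts $c'a$ from $V$.
So the value is now at least $V(x_0)-c'w(X_0)$, and it is at most $V(x)$.
\end{proof}

\subsection{Playing in bounded time}

A finite table approximates $V$ to a fixed precision on a bounded set.
Following the table directly would risk a fixed error in every turn, and the
turns can be arbitrarily small.
We show that the error can be made proportional to the \emph{variation} of the
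play, which is the sum of $\|x'-x\|$ over its turns $x\to x'$.

We use only the following structure.
There is a finite set $\cH$ of rational linear forms whose signs at $x$
determine whether $x\in\cX$.
A drift is a step between states whose increment belongs to a fixed set, closed
under positive scaling.
A response maps each state $x$ to a state $x+\Delta(x)$, where $\Delta$ is
Lipschitz, and its cost is linear in $\Delta(x)$.
Each coordinate of $\Delta(x)$ is the value at $x$ of a form of $\cH$ selected
by the signs at $x$; we say that the response \emph{uses} these forms at $x$.
To obtain $\cH$, take the pseudometric inequalities, the differences between
the expressions minimized in a call, and the possible increments.

Fix a constant $L$, and let $f$ be an $L$-Lipschitz function on the whole
vector space.
The \emph{loss} of a turn $x\to x'$ is its cost plus $f(x')-f(x)$.
An \emph{arena} consists of a state $x_0$, a radius $r>0$, a set
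$\cK\subseteq\cH$ and a set $\cC$ of calls, such that on the ball
$B=\{x:\|x-x_0\|\le2r\}$:
\begin{itemize}
\item[(A1)] every form outside $\cK$ has constant sign; and
\item[(A2)] at every state, each response to a call of $\cC$ that has loss at
most $r$ uses only forms of $\cK$.
\end{itemize}
The arena is \emph{$\tau$-sound} if every drift within $B$ has loss at most
$\tau r$, and at every state of $B$ every call has a response of loss at most
$\tau r$.
A play in the arena starts at $x_0$.
It stops just before a call outside $\cC$, just before a drift that would bring
the variation to $r$ or more, or just after a call that does so.

\begin{lemma}\label{lem:control}
For every $\theta>0$ there are $\tau>0$ and a strategy with the following
properties in every $\tau$-sound arena.
Its responses use only forms of $\cK$, and its total loss never exceeds
$\theta r$.
Its memory, and its number of operations and evaluations of $f$ per turn, are
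bounded in terms of the game, $L$ and $\theta$.
\end{lemma}
\begin{proof}
We use induction on the rank of $\cK$.
In this proof $O(\cdot)$ hides constants that depend on the game and $L$, and
$\eta>0$ is a small rational chosen in terms of these and $\theta$.
Let $F$ be the common kernel of $\cK$, let $\pi$ be the orthogonal projection
onto $F$, and let $|\cdot|$ be the Euclidean norm.
Far from $F$ fewer forms matter, and induction applies.
Close to $F$ we first magnify the play.

\medskip\noindent\emph{Charts.}
The strategy keeps points $y,b\in F$ and a factor $\lambda\ge1$, and regards
the state $x$ as the \emph{virtual state} $\alpha(x)=y+\lambda(x-b)$.
We will always have $\|\alpha(x)-x\|=O(\eta r)$, so both points lie in $B$
until the play stops.
Every form then has the same sign at $x$ and $\alpha(x)$: the forms of $\cK$
are multiplied by $\lambda$, and (A1) covers the others.
Consequently drifts, and responses that use only forms of $\cK$, correspond
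under $\alpha$, with increments and costs multiplied by $\lambda$.
Put $\sigma=\eta r$, and define the potential
\[
P=f(y)+\frac{|y-b|^2}{\sigma}+\frac{f(\alpha(x))-f(y)}{\lambda}.
\]
The quadratic term comes from proximal aiming in differential games
\cite{CLS97}.
The \emph{charge} of an action is its cost plus the change in $P$.
The charge of a turn is its virtual loss divided by $\lambda$.

\medskip\noindent\emph{Phases.}
The play is divided into phases.
Each has a counter $A$, which grows by the variation of its turns.
The first phase has $y=b=0$ and $\lambda=1$, so that $P=f(x)$, and starts with
$A=r$.
Any later phase starts with $b=\pi x$ and $A=\|x-b\|$, so that $\|x-b\|\le A$
throughout.
It makes three choices, in terms of $z_0=2^{-J}\eta^2r$ for a sufficiently
large constant $J=J(\eta)$.

First, $y$ minimizes $f(y)+|y-b|^2/\sigma$ among a \emph{candidate} left by the
previous phase and the points of a grid in $F$ around $b$.
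The minimum over all of $F$ is attained within $O(\sigma)$ of $b$, so a grid of
bounded size comes within $\eta z_0$ of that minimum.
In particular $\|y-b\|=O(\sigma)$.

Second, consider the $L$-Lipschitz functions
$\psi_s(\xi)=(f(y+s\xi)-f(y))/s$ for $s=2^{-i}\eta^2r$, $1\le i\le J$, on the
ball $\|\xi\|\le C_0$, where $C_0=O(1)$ is specified below.
They vanish at $0$.
Rounding their values on a fine net and applying the pigeonhole principle, we
find two of these scales, $z$ and $z/H$ with $H\ge2$, such that
\begin{equation}\label{eq:repeat}
|\psi_z(\xi)-\psi_{z/H}(\xi)|\le\eta\qquad\text{whenever }\|\xi\|\le C_0 .
\end{equation}

Third, $\lambda$ is the largest power of $H$ with $\lambda A\le z$, or $1$ if
$A>z$.
Thus $\lambda A\ge z_0$.
We recompute $\lambda$ by this rule before each round, defined below.
We also recompute it before each drift that is played directly, counting that
drift in $A$.

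If the phase starts with $A=0$, then $x=b$ and $\lambda$ is immaterial.
A call is answered by a response of least loss at $y$, which by (A2) changes
nothing and costs nothing.
The first nonzero drift determines $\lambda$ and is played directly.
Its charge is at most $\tau r/\lambda\le\eta A$, provided
$\tau r\le\eta z_0$.

\medskip\noindent\emph{Rounds.}
Whenever $A>0$ and no round is in progress, the phase ends if
$\|x-\pi x\|\le\eta A$.
Otherwise a round begins.
Put
\[
p=\alpha(x),\qquad \Theta=\eta^2\lambda A,\qquad r'=\eta\Theta,\qquad
\cK'=\{g\in\cK:|g(p)|\le\Theta\}.
\]
If $\cK'$ had the same rank as $\cK$, we would have $\|p-\pi p\|=O(\Theta)$,
whereas $\|p-\pi p\|>\Theta/\eta$.
So its rank is smaller.
A call of $\cC$ is \emph{exceptional} if at $p$ it has a response with
$\|\Delta(p)\|\ge\Theta/2$ and loss at most $C_1r'$, where $C_1=O(1)$ is large
enough.
Let $\cC'$ consist of the other calls of $\cC$.

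We check that $(p,r',\cK',\cC')$ is an arena.
Its ball lies in $B$, since $\lambda A=O(r)$, and (A1) holds since
$r'=\eta\Theta$.
Consider a response to a call of $\cC'$ with loss at most $r'$ at a state of
this ball.
It uses only forms of $\cK$.
Its loss at $p$ is at most $C_1r'$, so $\|\Delta(p)\|<\Theta/2$.
Each form it uses therefore has absolute value at most
$\Theta/2+O(r')\le\Theta$ at $p$, which gives (A2).
Let $\tau'$ be the constant that induction provides for the error $\eta$.
Since $r'\ge\eta^3z_0$, a small enough $\tau$ makes the new arena
$\tau'$-sound and gives $\tau r\le\eta r'$.

In the round we run the inductive strategy on the virtual play, with loss at
most $\eta r'$.
If it stops before a turn that the outer play allows, we play that turn
directly, as the last turn of the round.
Such a drift has virtual loss at most $\eta r'$.
Such a call is exceptional, and we use the response that made it so.
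This response has virtual loss $O(r')$, so it uses only forms of $\cK$, and its
virtual variation is at least $\Theta/4=r'/(4\eta)$.
Every completed round has virtual variation at least $r'$.
Hence its charge is $O(\eta)$ times its real variation.
Moreover, the charge of any round, completed or not, is
$O(r'/\lambda)=O(\eta r)$.
All turns together are thus charged $O(\eta r)$.

\medskip\noindent\emph{Changing $\lambda$.}
A response that uses only forms of $\cK$ has increment $O(\|x-b\|)$.
So, after the first phase, $A$ grows by at most a constant factor between
recomputations of $\lambda$.
This gives a constant $C_0$ with $\|\lambda(x-b)\|\le C_0z$ whenever
$\lambda>1$, and it justifies the bound $\|\alpha(x)-x\|=O(\eta r)$.
By (\ref{eq:repeat}) with $\xi=\lambda(x-b)/z$, dividing $\lambda$ by $H$
changes $P$ by at most $\eta z/\lambda$.
We do so only when $z/\lambda<A$.
These bounds grow geometrically, so in each phase they sum to $O(\eta A)$.

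\medskip\noindent\emph{Changing phase.}
At the end of a phase let $b'=\pi x$ and $\delta=b'-b\in F$.
Replacing $x$ by $b'$ changes both the old and the new potential by
$O(\eta A)$, so we compare them at $x=b'$.
If $\lambda=1$, we leave the candidate $y+\delta$, whose new potential equals
the old one.
If $\lambda>1$, we leave the candidate $y$.
Comparing the near-minimizer $y$ with $y+\lambda\delta\in F$ gives
\[
\frac{f(y+\lambda\delta)-f(y)}{\lambda}\ \ge\
-\frac{2\langle y-b,\delta\rangle+\lambda|\delta|^2}{\sigma}
-\frac{\eta z_0}{\lambda}.
\]
So the candidate's new potential $f(y)+|y-b-\delta|^2/\sigma$ exceeds the old
one by at most
\[
\frac{(\lambda+1)|\delta|^2}{\sigma}+\frac{\eta z_0}{\lambda}
\ \le\ O\Bigl(\frac{zA}{\sigma}\Bigr)+\eta A\ =\ O(\eta A).
\]
The point actually chosen is at least as good as the candidate.

\medskip
Each later phase starts with at most $\eta$ times the final counter of its
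predecessor.
Before the last turn, the counters of all phases therefore sum to $O(r)$, and
so the total charge is $O(\eta r)$.
Initially $P=f(x_0)$.
At all times $P\ge f(x)-O(\eta r)$, since $\|y-b\|=O(\sigma)$ and either
$\lambda=1$ or $\|x-b\|=O(z)$.
The total loss is thus $O(\eta r)\le\theta r$.
If $\cK$ has rank $0$, then $x=\pi x$ and no round ever begins, which gives the
base case.
In one turn, each level of the recursion starts a bounded number of phases and
rounds, and all searches are over sets of bounded size.
\end{proof}

\subsection{The algorithm}

We now prove Theorem~\ref{thm:main}.
The only points the algorithm stores are the request and the $N$ markers of
Section~\ref{sec:markers}.
In place of $d$ it uses a pseudometric $\hat d$ on the initial points and the
occurrences of requests, equal to $d$ on $A_0$.
When a request $q$ arrives, its distance to an earlier point $p$ is defined as
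\[
\hat d(q,p)=\min\bigl\{d(q,s)+\hat d(s,p) : s\text{ holds a marker}\bigr\}.
\]
By induction $\hat d$ is a pseudometric and $\hat d\ge d$, with equality among
the current markers and the request.

The reference is the Work Function Algorithm for $\hat d$.
Its servers are on markers, and a new request is connected to the past only
through the markers.
Hence it suffices to store its work function on multisets of $k$ markers, and
the reference is fast.

Regard each request as a drift of the marker that moves to it, if any, by the
distance moved, followed by a call at the marker that holds it.
Starting from $D(X_0,\cdot)$, maintain the function $w$ under these turns, and
let $R$ be its minimum.
Then $R$ is nondecreasing, and it is the cost of a solution for $\hat d$, so
$\Lambda\le4kR$ by \cite{EFKR09}.
Corollary~\ref{cor:shadow}, applied to the $k$ servers of an optimal lazy
solution for $d$, gives $R=O(\log(1/\eps)\,\Opt+k\eps\Lambda)$.
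By the choice of $\eps$, the second term contributes at most $R/2$.
Therefore
\begin{equation}\label{eq:R}
R=O(\log k)\cdot\Opt .
\end{equation}

The algorithm simulates $m$ members in \emph{stages}.
It keeps a budget $S$, initially $0$; while $R=0$, all requests are in $A_0$.
When a request makes $R>S$, it sets $S=2R$, returns all members to $A_0$, and
starts a new stage with that request.
Each stage is a play of the game, from an initial state $x_0$, in which the
distances between slots are $\min\{\hat d/S,\,4mc'\}$.
These distances can be updated without storing the positions of the members'
servers.

Throughout a stage, the state satisfies $w(X_0)\le2$, since one can follow the
solution that realizes $R$ and then return to $A_0$.
The drifts of the stage total at most $N\Lambda/S\le4kN$.
After a call, $w$ is $1$-Lipschitz with respect to $D$, so its entries are
$O_k(1)$.
For the same reason, a call that follows a drift by $\ell$ lowers no entry by
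more than $2k\ell$, and other turns lower none.
A response changes no distance by more than $2m$ times its cost.
Hence the variation of the stage is at most $C_2(1+\kappa)$, where $\kappa$ is
its cost so far and $C_2$ depends only on $k$.

Fix an integer $r>C_2(1+3c')$, let $L$ be an integer Lipschitz constant for
$V$, and take $\tau$ from Lemma~\ref{lem:control} with $\theta=1/(2r)$.
The states within distance $2r$ of a possible $x_0$, together with their images
under responses, form a bounded set.
Let $Q$ be a finite rational net of states for this set, let $V_q$ be a
rational approximation of $V(q)$, and put
\[
f(x)=\min_{q\in Q}\bigl(V_q+L\|x-q\|\bigr).
\]
With enough precision, $|f-V|\le\min\{\tau r/2,1/4\}$ on the set.
The pairs $(q,V_q)$ depend only on $k$, and they are the table contained in the
program.
By Lemma~\ref{lem:value}(ii), the arena given by $x_0$, $r$, all forms and all
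calls is $\tau$-sound.
The members follow the strategy of Lemma~\ref{lem:control} in this arena.

By Lemma~\ref{lem:control} and Lemma~\ref{lem:value}(iii), after every turn
\[
\kappa\ \le\ f(x_0)-f(x)+\tfrac12\ \le\ V(x_0)-V(x)+1\ \le\ 2c'+1\ \le\ 3c' .
\]
So the variation cannot reach $r$, and the strategy plays the whole stage.
No member pays more than $3mc'$, so none of its moves is shortened by the
truncation at $4mc'$.
The true average cost of the stage is thus at most $3c'S$, and the return to
$A_0$ at most doubles it.

The algorithm \Alg{} picks one member uniformly at random at the start and
follows it lazily.
It is fast, and with $R$ denoting the final value,
\begin{align*}
\mathbb{E}[\Alg]
&\ \le\ \sum_{\text{stages}}6c'S\\
&\ \le\ 24\,c'R &&\text{as the budgets at least double and the last is at most }2R\\
&\ =\ O(c\log k)\cdot\Opt &&\text{by (\ref{eq:R}).}
\end{align*}
This proves Theorem~\ref{thm:main}.

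The main theorem of \cite{OAI26a} states that every metric space, including
infinite and unbounded ones, admits an $O(\log^2(k+1))$-competitive randomized
algorithm against an oblivious adversary.
Substituting this bound gives the following.

\begin{corollary}
For every $k\ge2$ there is a fast randomized $k$-server algorithm, storing
$\mathrm{poly}(k)$ points, that is strictly $O(\log^3k)$-competitive against an
oblivious adversary on every metric space, from every initial configuration of
$k$ distinct points.
\end{corollary}

\end{document}
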